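# Estimation of a discontinuity point in deconvolution problems with an arbitrary error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the single upward jump of a density can be located from a sample contaminated by errors whose distribution is known but otherwise arbitrary. The density is bounded by a multiple of the Cauchy density, and its continuous part lies in a weighted Sobolev ball. We construct an explicit function from three characteristics of the error in each unit frequency band. Its level sets give the minimax error at confidence levels $1-1/n$ and above, up to a factor four and a change of the class constant that does not depend on the error. They give the minimax mean squared error up to a logarithmic factor in the sample size. This factor is unavoidable in general, and disappears under a growth condition.

It follows that uniformly consistent estimation is possible exactly when the characteristic function of the error has unbounded support. Polynomial rates can hold even when the density is not identifiable. Finally, some very heavy-tailed errors have a characteristic function within one percent of the normal one at every frequency, yet allow the rate $(\ln n)^3/n$.

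*Key words and phrases:* ambiguity function, deconvolution, discontinuity point, identifiability, minimax rates, spectral gaps.

## 1 Introduction

Jumps of a density mark thresholds, edges and the ends of a support. They are hard to locate under measurement error, because the density of the observations may show no jump at all.

Neumann (1997) found the optimal rate for this problem when the characteristic function $\varphi_Z$ of the error decays polynomially and the density is Lipschitz away from the jump. Hall and Simar (2002) considered errors whose variance tends to zero. Delaigle and Gijbels (2003) proposed a kernel estimator that is consistent for a fixed error distribution. They obtained algebraic rates for ordinary smooth errors and logarithmic rates for supersmooth errors, assuming that $\varphi_Z$ never vanishes.

These results leave open which property of the error determines the attainable accuracy. Uniform, discrete and singular errors belong to neither class, and neither do errors whose characteristic function vanishes on intervals. Results for density estimation are a poor guide here. Recovering a density requires information at all frequencies, whereas a jump leaves a trace in every high frequency band.

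We answer the question for all error distributions, over a Sobolev class of densities with one jump. The answer is a function $A_N(u)$ that measures how well $N$ observations separate two jump locations at distance $u$. The bounds are nonasymptotic and their constants do not depend on the error, so they also cover errors that change with $n$.

The function $A_N$ yields the familiar rates under weaker assumptions, and new rates for singular and lacunary errors. It also shows when $|\varphi_Z|$ is the right quantity to consider. If the error has moments of all orders, $|\varphi_Z|$ determines our bounds up to a factor $n^{o(1)}$ in the sample size. Without a tail condition, any prescribed nonvanishing characteristic function can be matched to arbitrary relative accuracy by an error that allows almost the error-free rate $1/n$.

Section 2 describes the model. Section 3 introduces $A_N$ and the estimator, and discusses related methods. The results are stated in Section 4 and proved in Sections 5 (arbitrary errors) and 6 (particular errors).

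## 2 Deconvolution and discontinuity points

We observe
$$Y_i=X_i+Z_i,\qquad i=1,\dots,n,$$
where all the $X_i$ and $Z_i$ are independent. The $X_i$ have an unknown density $f$, and the $Z_i$ have a known distribution $\mu$, which may be any probability measure on $\mathbb R$.

Write $\varphi_g(t)=\int e^{itx}g(x)\,dx$ and $w(x)=1/(1+x^2)$, and let $I_\tau$ be the indicator of $[\tau,\infty)$. For real $m\ge1$ and $L\geq 1$, let $\mathcal F(L)$ be the class of densities $f$ satisfying the following.

**Condition A:**

(A1) $f\le Lw$;

(A2) for some $\tau\in[0,1]$ and $d\in[1/L,L]$, the function $s(t)=-it\varphi_f(t)-de^{it\tau}$ has three weak derivatives on $(1,\infty)$, and
$$\sum_{j=0}^3\int_1^\infty t^{2m-2}|s^{(j)}(t)|^2\,dt\le L^2 .$$

Under (A2) we have $f=r+dI_\tau$ with $r$ continuous, and $s$ is the Fourier transform of $r'$. This is the decomposition used by Delaigle and Gijbels (2003), with the smoothness of $r$ measured on the Sobolev scale. For integer $m$, the integrals in (A2) are finite if $(1+|x|^3)r^{(m)}$ is square integrable. The point $\tau$ may be an interior discontinuity or a left boundary point.

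We consider two minimax risks:
$$R_n(p,L)=\inf\Big\{x:\ \sup_{f\in\mathcal F(L)}P_f(|\tilde\tau-\tau|>x)\le p\ \text{ for some estimator }\tilde\tau\Big\},$$
$$M_n=\inf_{\tilde\tau}\sup_{f\in\mathcal F(L)}\{\mathrm E_f(\tilde\tau-\tau)^2\}^{1/2}.$$
Throughout, $L\ge L_0$, where $L_0$ is a sufficiently large constant depending only on $m$.

## 3 The estimation method

### 3.1 Description of the error by frequency bands

Put
$$q(y)=\mathrm E\,w(y-Z),\qquad \langle g,h\rangle=\int \frac{g(y)\overline{h(y)}}{q(y)}\,dy,\qquad \|g\|^2=\langle g,g\rangle .$$
The weight reflects the local variance of the data, since $f*\mu\le Lq$. As $q\le1$, this norm dominates the usual norm $\|\cdot\|_2$.

Let $D=i\,d/dy$. For a function $b$, let $b(D)g$ be the function with Fourier transform $b\varphi_g$. Fix an even $C^\infty$ function $\chi\ge0$, supported on $[-1,1]$, whose translates $\chi_k=\chi(\cdot-k)$, $k\in\mathbb Z$, sum to one. For $k\ge3$ define
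$$U_k(y)=\frac1{2\pi}\int e^{-ity}\,\chi_k(t)\,\frac{i\varphi_Z(t)}{t}\,dt .$$
This is the part of a blurred unit jump that lies in the band $[k-1,k+1]$. Its energy, complex mean frequency and spread are
$$J_k=\|U_k\|^2,\qquad \lambda_k=t_k+ia_k=\frac{\langle DU_k,U_k\rangle}{J_k},\qquad V_k=\|(D-\lambda_k)U_k\|^2 ,$$
with $t_k$ and $a_k$ real. If $J_k=0$ we set $\lambda_k=k$.

For $N>0$ let
$$\kappa_k=k^{2m-2},\qquad \omega_k=\min(NJ_k,\kappa_k),\qquad v_k=\min(NV_k,\kappa_k).$$
Sums over $k$ run over $k\ge3$ unless stated otherwise.

**Definition 1.** *The ambiguity function of the error is*
$$A_N(u)=\sum_k\omega_k\sin^2(t_ku/2)+B_Nu^2,\qquad B_N=1+\sum_kv_k+\min_{a\in\mathbb R}\sum_k\omega_k(a_k-a)^2 .$$
*The resolution at level $K>0$ is $\Delta_N(K)=\max\{u\in[0,1]:A_N(u)\le K\}$.*

The information in a band is limited by sampling noise, through $NJ_k$, and by the ability of $r$ to imitate a jump, through $\kappa_k$. The phase of the band determines $\tau$ only modulo $2\pi/t_k$, which explains the sine. The term $B_Nu^2$ is the information in the envelopes of the $U_k$. The minimum over $a$ accounts for the unknown size of the jump.

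The function $A_N$ need not be monotone in $u$. It is nondecreasing in $N$, and
$$A_{N/H}\ge A_N/H\qquad\text{for }H\ge1. \tag{3.1}$$
We also use the increasing function
$$G_N(u)=u^2+\sum_k\omega_k\min(1,k^2u^2).$$
Lemma 5.1 shows that $k^2J_k$ is bounded, uniformly in $k$ and $\mu$. Hence $G_n(1/n)\le C_0$ for a constant $C_0$ depending only on $\chi$.

### 3.2 The estimator

Let $\ell\le n$ be the least positive integer with $G_n(1/\ell)\le C_0$, and put $\eta=1/\ell$. For $i=1,\dots,\ell$, let $\mathcal C_i$ be the convex hull of the densities in $\mathcal F(L)$ with $\tau\in[(i-1)\eta,i\eta]$.

For $i<j$, let $g_{ij}$ be the element of least norm $\|\cdot\|$ in the closure of $\{(f-\tilde f)*\mu: f\in\mathcal C_i,\ \tilde f\in\mathcal C_j\}$. We say that $i$ beats $j$ if
$$\frac1n\sum_{l=1}^n\frac{g_{ij}(Y_l)}{q(Y_l)}\ \ge\ \inf_{f\in\mathcal C_i}\langle f*\mu,g_{ij}\rangle-\frac12\|g_{ij}\|^2, \tag{3.2}$$
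and that $j$ beats $i$ otherwise. Define the diagnostic function
$$\widehat H(i)=\max\{|i-j|: j\text{ beats }i\},$$
with $\max\emptyset=0$. The estimator is $\widehat\tau=\widehat\imath\,\eta$, where $\widehat\imath$ is the smallest minimizer of $\widehat H$. No division by $\varphi_Z$ is involved.

### Other estimation methods

Goldenshluger, Tsybakov and Zeevi (2006) and Goldenshluger, Juditsky, Tsybakov and Zeevi (2008) obtained minimax rates for locating a jump at higher smoothness. They work in Gaussian models with a polynomial degree of ill-posedness. Zeros of $\varphi_Z$ have mainly been studied for density estimation, where they can slow the rate; see Hall and Meister (2007) and Belomestny and Goldenshluger (2021).

Several of our tools are classical. Estimation by pairwise tests goes back to Le Cam (1973), and the rule defining $\widehat\imath$ is that of Birgé (2006). Closest pairs in convex classes are central in Donoho and Liu (1991). Ambiguity functions and threshold effects are familiar in time delay estimation (Woodward, 1953; Ziv and Zakai, 1969). Decompositions into unit bands come from time-frequency analysis (Gröchenig, 2001). The new step is to evaluate the distance between hypotheses through $(J_k,\lambda_k,V_k)$, uniformly over all error distributions (Lemmas 5.2 and 5.3).

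## 4 Rates of convergence

### 4.1 Arbitrary error case

**Theorem 4.1.** *Let $n\ge8$ and $N=n/\ln(1/p)$.*

*(i) For every $L$ there is $K=K(m,L)$ such that, for every error distribution and every $0<p\le1/n$,*
$$\sup_{f\in\mathcal F(L)}P_f\big(|\widehat\tau-\tau|>2\Delta_N(K)\big)\le p .$$

*(ii) For every $K>0$ there is $L'=L'(m,K)$ such that, for every error distribution and every $0<p\le1/8$,*
$$R_n(p,L')\ge\Delta_N(K)/2 .$$

For $p\le1/n$ the two parts give
$$R_n(p,L)\le2\Delta_N(K)\le4R_n(p,L'),$$
where $K$ and $L'$ depend only on $m$ and $L$.

**Corollary 4.1.** *For every error distribution and $n\ge8$, with $K$ as in Theorem 4.1 (i),*
$$\tfrac16\Delta_n(1)\le M_n\le3\Delta_{n/(2\ln n)}(K).$$
*For a fixed error distribution, $M_n\to0$ if and only if $\varphi_Z$ has unbounded support.*

The logarithm disappears when $A_n$ has no deep minima away from zero.

**Theorem 4.2.** *Suppose that, for some $\delta\in(0,1]$, $\gamma>0$ and $\Lambda\ge1$,*
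$$A_n(u)\le\Lambda(u/\delta)^\gamma\ \text{ on }[0,\delta],\qquad A_n(u)\ge\Lambda^{-1}(u/\delta)^\gamma\ \text{ on }[\delta,1]. \tag{4.1}$$
*Then $M_n\asymp\delta$, and $\widehat\tau$ attains this order. The constants depend only on $m,L,\gamma,\Lambda$.*

The logarithm cannot be removed from a bound that is uniform in the error.

**Proposition 4.1.** *For every $K$ there are constants $c,C>0$ such that, for each large $n$, some error distribution satisfies $\Delta_{Cn/\ln n}(K)\le n^{-1/4}$ and $M_n\ge cn^{-1/8}$.*

### 4.2 Particular error distributions

**Corollary 4.2.** *The following hold as $n\to\infty$, where $c$ and $C$ are positive constants.*

*(i) (Ordinary smooth on average.) Let $\beta\ge0$. Suppose that $\varphi_Z$ is locally absolutely continuous on $[2,\infty)$ with $|\varphi_Z(t)|+|\varphi_Z'(t)|\le Ct^{-\beta}$, and that $\int_T^{2T}|\varphi_Z|^2\ge cT^{1-2\beta}$ for large $T$. Then*
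$$M_n\asymp\begin{cases}n^{-1/(2\beta+1)},&\beta<1/2,\\ (n\ln n)^{-1/2},&\beta=1/2,\\ n^{-(2m+1)/(4m+4\beta)},&\beta>1/2.\end{cases}$$

*(ii) (Supersmooth.) Let $\beta>0$. Suppose that $\exp(-Ct^\beta)\le|\varphi_Z(t)|\le\exp(-ct^\beta)$ for large $t$, and that $\mathrm E|Z|^\alpha<\infty$ for some $\alpha>0$. Then $M_n\asymp(\ln n)^{-(m+1/2)/\beta}$.*

*(iii) (Normal, with varying variance.) If $Z\sim N(0,\sigma^2)$ then, uniformly in $0<\sigma\le1$,*
$$M_n\asymp\frac1n+\sqrt{\frac\sigma n}+\Big(\frac{\sigma}{\sqrt{\ln(e+n\sigma^{2m})}}\Big)^{m+1/2}.$$

*(iv) (Singular.) Let $Z$ be bounded and let $Z'$ be an independent copy. If $P(|Z-Z'|\le u)\asymp u^\alpha$ on $(0,1]$, with $0\le\alpha<1$, then $M_n\asymp n^{-1/(1+\alpha)}$.*

*(v) (Lacunary.) Let $f_*$ be the density with characteristic function $(1-|t|)_+^2$. Let $Z$ have density $f_*(z)\{1+c\sum_{j\ge3}2^{-j\beta}\cos(2^jz)\}$, where $\beta>0$ and $c\sum_{j\ge3}2^{-j\beta}\le1$. If $m>1$, then $M_n\asymp n^{-m/(2m+2\beta)}$.*

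Part (i) includes uniform errors and their sums, so their zeros do not slow the rate. With $m=l+3/2$ and $l$ even, the exponents in (i), for $\beta>1/2$, and in (ii) are those that Delaigle and Gijbels (2003) obtain under their differentiability conditions of order $l$. Part (iii) joins the error-free, small noise and fixed noise regimes. Part (iv) covers Cantor errors, with $\alpha=\ln2/\ln3$.

In (v) the density is not identifiable, since a perturbation of $f$ with spectrum in a gap of $\varphi_Z$ leaves the law of $Y$ unchanged. Nevertheless, the exponent for locating the jump approaches $1/2$ as $\beta\to0$.

### 4.3 The role of the characteristic function

For errors with light tails, $A_N$ can be replaced by an expression involving only $|\varphi_Z|$. Define
$$\bar A_N(u)=u^2+\sum_{k\ge1}\min\Big(N\int_k^{k+1}|\varphi_Z|^2,\ k^{2m}\Big)\frac{\sin^2(ku/2)+u^2}{k^2},$$
and let $\bar\Delta_N(K)$ be the corresponding resolution.

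**Theorem 4.3.** *There are $c,C>0$, depending only on $m$ and $L$, with the following property. If $Z$ has moments of all orders and $0<\epsilon<1$, then for all large $n$*
$$\tfrac16\bar\Delta_{n^{1+\epsilon}}(c)\le M_n\le3\bar\Delta_{n^{1-\epsilon}}(C).$$

No such statement holds for all errors.

**Theorem 4.4.** *Let $\varphi_0$ be any characteristic function without real zeros, and let $0<\epsilon<1$. There is an error distribution, not depending on $n$, such that*
$$\sup_{t\in\mathbb R}\Big|\frac{\varphi_Z(t)}{\varphi_0(t)}-1\Big|\le\epsilon\qquad\text{and}\qquad M_n=O\Big(\frac{(\ln n)^3}{n}\Big).$$

For $\varphi_0(t)=e^{-t^2/2}$ this error is supersmooth of order two in the usual sense. The normal error itself gives the rate $(\ln n)^{-(2m+1)/4}$. Lower bounds in deconvolution, starting with Fan (1991), add tail or derivative conditions to the decay of $|\varphi_Z|$. For locating a jump, Theorem 4.4 shows that some such condition is necessary.

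### 4.4 Discussion on the conditions

The error distribution and the direction of the jump are assumed known. A downward jump is handled by reflection. The envelope in (A1) is part of the problem, because it determines the weight $q$. The derivatives in (A2) restrict the roughness of $r$ far from the origin.

The upper bounds apply both to boundary points and to interior discontinuities. The lower bounds use interior discontinuities. We do not claim that they remain valid when $f$ is known to vanish on one side of $\tau$.

The estimator requires one convex minimization for each pair of cells. It serves here to establish the rates, and we do not study its implementation.

## 5 Proofs for the arbitrary error case

In this section, constants in $\lesssim$, $\gtrsim$ and $\asymp$ never depend on $\mu,n,N,k$ or $u$. Write $S_xg=g(\cdot-x)=e^{ixD}g$ and
$$\|b\|_{(3)}^2=\sum_{j=0}^3\int|b^{(j)}|^2.$$
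Fix a smooth real function $\tilde\chi$, equal to one on $[-1,1]$ and supported on $[-3/2,3/2]$, and put $\tilde\chi_k=\tilde\chi(\cdot-k)$. Let $\check b$ denote the inverse Fourier transform of $b$. The Cauchy–Schwarz inequality and Plancherel's identity give
$$\int(1+x^2)|\check b(x)|\,dx\lesssim\|b\|_{(3)}. \tag{5.1}$$

### 5.1 Intermediate results

**Lemma 5.1.** *(i) We have $q(y)\le2(1+x^2)q(y+x)$, $\|S_xg\|^2\le2(1+x^2)\|g\|^2$ and $\|b(D)g\|\lesssim\|b\|_{(3)}\|g\|$.*

*(ii) We have $\sum_k\|\chi_k(D)g\|^2\lesssim\|g\|^2$. If each $\varphi_{g_k}$ is supported on $[k-1,k+1]$, then $\|\sum_kg_k\|^2\lesssim\sum_k\|g_k\|^2$.*

*(iii) For each $l$, $|U_k(y)|\le C_lk^{-1}\mathrm E(1+|y-Z|)^{-l}$. Moreover $|U_k|\lesssim q/k$, $J_k\lesssim k^{-2}$, $V_k\lesssim J_k$ and $|\lambda_k-k|\lesssim1$.*

**Lemma 5.2.** *We can write $b(D)U_k=\zeta U_k+e$, where $\langle e,U_k\rangle=0$, $|\zeta|\lesssim\|b\|_{(3)}$ and $\|e\|\lesssim\|b\|_{(3)}V_k^{1/2}$.*

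For a finite sum $\theta(t)=\sum_jd_je^{it\tau_j}$ define
$$T_k(\theta)=\min_b\big\{N\|(\theta-b)(D)U_k\|^2+\kappa_k\|b\|_{(3)}^2\big\},\qquad [\theta]_N^2=\sum_kT_k(\theta).$$
Both $T_k^{1/2}$ and $[\cdot]_N$ are seminorms. Replacing $b$ by $e^{itx}b$ and using Lemma 5.1 (i) gives
$$[e^{itx}\theta]_N\asymp[\theta]_N\qquad\text{for }|x|\le1. \tag{5.2}$$

**Lemma 5.3.** *Let $0<u\le1$ and $\rho\in[1/\Lambda,\Lambda]$. With constants depending only on $\Lambda$,*
$$T_k(e^{itu}-\rho)\asymp\omega_k\big\{\sin^2(t_ku/2)+(a_ku+\ln\rho)^2\big\}+v_ku^2 .$$

The minimum in $B_N$ is attained at the weighted mean $\bar a$ of the $a_k$; we take $\bar a=0$ if all weights vanish. Since $|\bar a|\lesssim1$, summing over $k$ yields
$$A_N(u)\lesssim u^2+[e^{itu}-\rho]_N^2,\qquad [e^{itu}-e^{-\bar au}]_N^2\lesssim A_N(u). \tag{5.3}$$

**Lemma 5.4.** *Let $0<u\le1$.*

*(i) $A_N(u)+[e^{itu}-1]_N^2\lesssim G_N(u)\lesssim\sup_{x\le u}A_N(x)$.*

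*(ii) $A_N(u)\gtrsim\int_3^\infty\min(N|\varphi_Z(t)|^2,t^{2m})\,t^{-2}\sin^2(tu/2)\,dt$.*

*(iii) $J_k\le 2q(0)^{-1}\int(1+y^2)|U_k|^2$. If $\varphi_Z$ is absolutely continuous on $[k-1,k+1]$, then*
$$J_k\lesssim q(0)^{-1}k^{-2}\int_{k-1}^{k+1}(|\varphi_Z|^2+|\varphi_Z'|^2).$$

**Proposition 5.1.** *There is $K=K(m,L)$ such that $A_n(\eta)\le K$ and the following holds. Let $j_0\geq1$, and let $N_j\in(0,n]$ satisfy $A_{N_j}(j\eta)>K$ for $j_0\le j<\ell$. Then*
$$\sup_{f\in\mathcal F(L)}P_f(|\widehat\tau-\tau|>j_0\eta)\le2\sum_{j_0\le j<\ell}\exp(-3n/N_j).$$

**Proposition 5.2.** *For all $\Lambda\ge1$ and $\epsilon>0$ there are $L'$ and $f_0\in\mathcal F(L')$, with jump at $0$ and not depending on $\mu$, with the following property. Let $u\in(0,1]$, $\rho\in[1/\Lambda,\Lambda]$ and $\theta(t)=e^{itu}-\rho$, and let $\sum_k\kappa_k\|b_k\|_{(3)}^2\le\Lambda$. Then some $f_1\in\mathcal F(L')$, with jump at $u$, satisfies*
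$$\mathrm{KL}(f_1*\mu,f_0*\mu)\le\epsilon\sum_k\|(\theta-b_k)(D)U_k\|^2,$$
*where $\mathrm{KL}$ is the Kullback–Leibler divergence.*

### 5.2 Proofs of the theorems and the corollary

**Proof of Theorem 4.1.** (i) Take $K$ from Proposition 5.1. Since $N\le n$, we have $\Delta_N(K)\ge\eta\ge1/n$. Apply that proposition with $N_j=N$ and $j_0=\lfloor\Delta_N(K)/\eta\rfloor+1$. Then $j_0\eta\le2\Delta_N(K)$, and the probability is at most $2np^3\le p$.

(ii) Let $u=\Delta_N(K)$ and $\rho=e^{-\bar au}$, and let $b_k$ attain $T_k(e^{itu}-\rho)$. By (5.3), $\sum_kT_k\le CK$. Proposition 5.2, with $\epsilon=1/(4CK)$, gives densities with jumps at $0$ and $u$ such that
$$n\,\mathrm{KL}(f_1*\mu,f_0*\mu)\le\frac n{4N}=\frac14\ln(1/p).$$
Any test between two laws at divergence $x$ has an error probability of at least $e^{-x}/4$ (Tsybakov, 2009, Theorem 2.2). Thus, for every estimator, one of the two densities gives
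$$P(|\tilde\tau-\tau|\ge u/2)\ge p^{1/4}/4>p. \tag{5.4}$$
$\square$

**Proof of Corollary 4.1.** For the lower bound, use (5.4) with $K=1$ and $p=1/8$, and note that $\Delta_N(1)\ge\Delta_n(1)$. For the upper bound, take $p=n^{-2}$ in Theorem 4.1 (i). This gives $M_n^2\le4\Delta_N^2(K)+n^{-2}\le5\Delta_N^2(K)$.

If $\varphi_Z$ has bounded support, only finitely many $J_k$ are nonzero. Then $A_N(u)\le C_\mu u^2$ for all $N$, and $\Delta_n(1)$ stays away from zero.

Otherwise $U_k\ne0$ for infinitely many $k$. For each such $k$ we have $V_k>0$, because $(t-\lambda_k)\varphi_{U_k}(t)$ is not identically zero. As $\kappa_k\ge1$, it follows that
$$B_N\to\infty\qquad\text{as }N\to\infty. \tag{5.5}$$
Hence $\Delta_N(K)\le(K/B_N)^{1/2}\to0$. $\square$

**Proof of Theorem 4.2.** The first inequality in (4.1) gives $\Delta_n(1)\gtrsim\delta$, so $M_n\gtrsim\delta$. By Lemma 5.4 (i) it also gives $G_n(c\delta)\le C_0$ for a small $c$, so $\eta\gtrsim\delta$. The second inequality and $A_n(\eta)\le K$ give $\eta\lesssim\delta$.

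For $j$ larger than a constant we therefore have $A_n(j\eta)\ge cj^\gamma\ge2K$. Put $N_j=2Kn/A_n(j\eta)$. By (3.1), $A_{N_j}(j\eta)\ge2K$. Proposition 5.1 now yields
$$P_f(|\widehat\tau-\tau|>j_0\eta)\le2\sum_{j\ge j_0}\exp(-c'j^\gamma)$$
for all $j_0$ larger than a constant. Integrating this tail gives $\mathrm E_f(\widehat\tau-\tau)^2\lesssim\eta^2\asymp\delta^2$. $\square$

### 5.3 Proofs of the intermediate results

**Proof of Lemma 5.1.** (i) The inequality $1+(x+y)^2\le2(1+x^2)(1+y^2)$ gives the first claim, and hence the second. The third follows from $b(D)g=\int\check b(x)S_xg\,dx$ and (5.1).

(ii) The convolution kernel of $\chi_k(D)$ is $e^{-ikx}\check\chi(x)$. Parseval's identity for Fourier series and the Cauchy–Schwarz inequality give
$$\begin{aligned}\sum_{k\in\mathbb Z}|\chi_k(D)g(y)|^2&=2\pi\int_0^{2\pi}\Big|\sum_{j\in\mathbb Z}\check\chi(x+2\pi j)\,g(y-x-2\pi j)\Big|^2dx\\&\lesssim\int|\check\chi(x)|\,|g(y-x)|^2\,dx .\end{aligned}$$
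Integrating against $1/q$ and using (i) proves the first claim.

The same argument applies with $\tilde\chi$ in place of $\chi$ and with the weight $q$ in place of $1/q$. Since $g_k=\tilde\chi_k(D)g_k$, for $h\in L^2$ and finite sums we obtain
$$\Big|\int\sum_kg_k\bar h\Big|^2=\Big|\sum_k\int g_k\,\overline{\tilde\chi_k(D)h}\Big|^2\lesssim\sum_k\|g_k\|^2\int|h|^2q .$$
The second claim follows by duality and passage to the limit.

(iii) The function $U_k$ is the convolution of $\mu$ with the inverse transform of $i\chi_k(t)/t$. Integration by parts bounds this kernel by $C_lk^{-1}(1+|x|)^{-l}$. This proves the pointwise bounds. Then $J_k\lesssim k^{-2}$, because $\int q=\pi$.

As $(D-\lambda_k)U_k$ is orthogonal to $U_k$,
$$V_k+|\lambda_k-k|^2J_k=\|(D-k)U_k\|^2 .$$
By (i) with $b=(t-k)\tilde\chi_k$, the right-hand side is $\lesssim J_k$. $\square$

**Proof of Lemma 5.2.** We drop the index $k$, assume $J>0$, and put $h=(D-\lambda)U$. We first show that
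$$\operatorname{dist}(S_xU,\mathbb CU)\lesssim(1+x^2)V^{1/2}. \tag{5.6}$$
Note that $\frac d{dy}(e^{-i\lambda y}S_yU)=ie^{-i\lambda y}S_yh$, and recall that $a=\operatorname{Im}\lambda$.

If $|ax|\le1$, then (5.6) follows from Lemma 5.1 (i) and
$$S_xU-e^{i\lambda x}U=i\int_0^xe^{i\lambda(x-y)}S_yh\,dy .$$
If $|ax|>1$, integrate instead from $x$ to infinity, in the direction in which $e^{-i\lambda y}$ decays. This gives
$$\|S_xU\|\lesssim V^{1/2}\int_0^\infty e^{-|a|y}(1+|x|+y)\,dy\lesssim(1+x^2)V^{1/2},$$
which proves (5.6) in this case too.

Now let $\zeta U$ be the orthogonal projection of $b(D)U=\int\check b(x)S_xU\,dx$ on $\mathbb CU$. Lemma 5.1 (i) bounds $\zeta$, while (5.1) and (5.6) bound $e$. $\square$

**Proof of Lemma 5.3.** Choose an integer $j$ with $|ku-2\pi j|\le\pi$, and put $z=(2\pi j-i\ln\rho)/u$. Then $e^{izu}=\rho$, so
$$e^{itu}-\rho=u(t-z)h(t),\qquad h(t)=\rho\,\frac{e^{iu(t-z)}-1}{u(t-z)} .$$
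For $|t-k|\le3/2$, the real part of $u(t-z)$ is at most $\pi+3/2<2\pi$ in absolute value, and its imaginary part is at most $\ln\Lambda$ in absolute value. Thus $h$, $1/h$ and their first three derivatives are bounded on this interval.

The substitutions $b\mapsto\tilde\chi_kb/(uh)$ and $b\mapsto u\tilde\chi_khb$, together with Lemma 5.1 (i), show that $T_k(e^{itu}-\rho)\asymp u^2T$, where
$$T=\min_b\big\{N\|(D-z-b(D))U_k\|^2+\kappa_k\|b\|_{(3)}^2\big\}.$$
We claim that
$$T\asymp\omega_k|\lambda_k-z|^2+v_k. \tag{5.7}$$

For the upper bound, write $t-z=(t-\lambda_k)+(\lambda_k-z)$. Each term can either be left in place, or be cancelled by including its product with $\tilde\chi_k$ in $b$. The cheaper choices cost $\lesssim v_k$ and $\lesssim\omega_k|\lambda_k-z|^2$ respectively.

For the lower bound, Lemma 5.2 and orthogonality give
$$\|(D-z-b(D))U_k\|^2=|\lambda_k-z-\zeta|^2J_k+\|(D-\lambda_k)U_k-e\|^2 .$$
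With $x=\|b\|_{(3)}$, the expression minimized in $T$ is therefore at least
$$NJ_k(|\lambda_k-z|-Cx)_+^2+NV_k(1-Cx)_+^2+\kappa_kx^2 .$$
Considering whether $Cx$ exceeds $|\lambda_k-z|/2$, and whether it exceeds $1/2$, proves (5.7).

It remains to rewrite
$$u^2|\lambda_k-z|^2=(t_ku-2\pi j)^2+(a_ku+\ln\rho)^2 .$$
The first term is always at least $4\sin^2(t_ku/2)$. If $|t_k-k|\le2$, then $|t_ku-2\pi j|\le\pi+2<2\pi$, so that term is also $\lesssim\sin^2(t_ku/2)$.

If $|t_k-k|>2$, apply Lemma 5.1 (i) to $(D-\lambda_k)U_k$ with $b=\tilde\chi_k/(t-\lambda_k)$. This gives $J_k\lesssim V_k$, and hence $\omega_k\lesssim v_k$. Since $|t_k-k|\lesssim1$, we also have
$$(t_ku-2\pi j)^2\lesssim\sin^2(ku/2)+u^2\lesssim\sin^2(t_ku/2)+u^2.$$
The additional term $\omega_ku^2$ is absorbed by $v_ku^2$. $\square$

**Proof of Lemma 5.4.** (i) The first inequality follows from Lemma 5.3 with $\rho=1$, Lemma 5.1 (iii) and (5.3). For the second, the average of $\sin^2(t_kx/2)$ over $x\in[0,u]$ is $\gtrsim\min(1,t_k^2u^2)$. For $k$ beyond a constant we have $t_k\ge k/2$. The remaining terms of $G_N(u)$ are $\lesssim u^2\le A_N(u)$.

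(ii) Let $\theta=e^{itu}-e^{-\bar au}$, so that $|\theta(t)|^2\gtrsim\sin^2(tu/2)$. Use $\|\cdot\|\ge\|\cdot\|_2$ and Plancherel's identity, and minimize over $b(t)$ at each $t$. This yields
$$T_k(\theta)\gtrsim\int\chi_k^2(t)\min(N|\varphi_Z(t)|^2t^{-2},\kappa_k)\,|\theta(t)|^2\,dt .$$
Since $\sum_k\chi_k^2\ge1/2$ on $[3,\infty)$, the claim follows from (5.3).

(iii) Lemma 5.1 (i) gives $1/q(y)\le2(1+y^2)/q(0)$. The second bound then follows from Plancherel's identity. $\square$

**Proof of Proposition 5.1.** Let $N\le n$, $i<j$, $u=(j-i)\eta$, $f\in\mathcal C_i$ and $\tilde f\in\mathcal C_j$. We have $-it\varphi_f=\theta+s$, where $s$ satisfies the bound in (A2). Here $\theta$ is a positive combination of exponentials $e^{itx}$, with $x$ in cell $i$ and total weight $d\in[1/L,L]$. Define $\tilde\theta,\tilde s,\tilde d$ similarly.

We have $\chi_k(D)\{(f-\tilde f)*\mu\}=(\theta-\tilde\theta+s-\tilde s)(D)U_k$. Taking $b=\tilde\chi_k(\tilde s-s)$ in $T_k$ and using Lemma 5.1 (ii) gives
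$$[\theta-\tilde\theta]_N^2\lesssim N\|(f-\tilde f)*\mu\|^2+1 .$$
Let $x_i=(i-1)\eta$. By (5.2) and Lemma 5.4 (i),
$$[\theta-de^{itx_i}]_N^2\lesssim G_n(\eta)\le C_0,$$
and likewise for $\tilde\theta$. Apply the triangle inequality, (5.2), and (5.3) with $\rho=d/\tilde d$. After minimizing over $f$ and $\tilde f$ we obtain
$$A_N(u)\le C(1+N\|g_{ij}\|^2).$$
Choose $K$ so large that $A_N(u)>K$ implies $N\|g_{ij}\|^2\ge33L$. By Lemma 5.4 (i) we may also require $A_n(\eta)\le K$.

Write $g=g_{ij}$. The projection property gives $\langle(f-\tilde f)*\mu,g\rangle\ge\|g\|^2$. Under either hypothesis, the expectation of the left-hand side of (3.2) therefore lies on the correct side of the threshold, at distance at least $\|g\|^2/2$. By (A1), each summand $g(Y_l)/q(Y_l)$ is bounded by $L$ in absolute value and has variance at most $L\|g\|^2$. Bernstein's inequality bounds both error probabilities by
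$$\exp\{-n\|g\|^2/(11L)\},$$
which is at most $e^{-3n/N}$ when $A_N(u)>K$.

Let $i_*$ be a cell containing $\tau$. If $\widehat\imath\ne i_*$, one of the two beats the other, so
$$|\widehat\imath-i_*|\le\max\{\widehat H(\widehat\imath),\widehat H(i_*)\}=\widehat H(i_*).$$
Thus $|\widehat\tau-\tau|\le j_0\eta$ unless a cell at index distance at least $j_0$ beats $i_*$. A union bound completes the proof. $\square$

**Proof of Proposition 5.2.** Put $b_+=\sum_k\chi_kb_k$ and
$$b(t)=\theta(t)\sum_{|k|\le2}\chi_k(t)+b_+(t)+\overline{b_+(-t)} .$$
Then $\check b$ is real, $b=\theta$ on $[-2,2]$, and
$$\sum_{j=0}^3\int(1+t^2)^{m-1}|b^{(j)}|^2\le C_\Lambda . \tag{5.8}$$
Define
$$g(x)=I_u(x)-\rho I_0(x)-\int_{-\infty}^x\check b .$$
Since $\int\check b=b(0)=1-\rho$, outside $[0,1]$ the function $g$ is, up to sign, a tail integral of $\check b$. By (5.8), $(1+|x|^3)\check b$ is bounded in $L^2$. Hence $|g(x)|\le C_\Lambda(1+|x|)^{-5/2}$, and so $|g|\le C_\Lambda w$.

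Next, $\varphi_g=i(\theta-b)/t$ vanishes near zero, so $\int g=0$. Comparing Fourier transforms shows that
$$g*\mu=2\operatorname{Re}\sum_k(\theta-b_k)(D)U_k. \tag{5.9}$$

Fix a compactly supported $g_0$ with $\int g_0=0$ and $g_0-I_0\in C^\infty$. Put
$$f_0=w/\pi+d_0g_0,\qquad f_1=f_0+(d_0/\rho)g .$$
For small $d_0>0$, both are densities lying between $w/(2\pi)$ and $w$. The first has a jump $d_0$ at $0$. In the second this jump is cancelled and replaced by a jump $d_0/\rho$ at $u$. By (5.8), both belong to $\mathcal F(L')$ for some $L'$ depending only on $m,\Lambda,d_0$.

Bounding the divergence by the chi-squared distance gives
$$\mathrm{KL}(f_1*\mu,f_0*\mu)\le2\pi(d_0/\rho)^2\|g*\mu\|^2.$$
Now apply (5.9) and Lemma 5.1 (ii), and choose $d_0$ small enough in terms of $m$, $\Lambda$ and $\epsilon$. $\square$

## 6 Proofs for particular error distributions

Constants may now depend on the error, except where uniformity is claimed.

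### 6.1 Intermediate results

We use two elementary facts. First, if $E\subset[T,2T]$ has measure at least $cT$, then
$$\int_E\sin^2(tu/2)\,dt\gtrsim T\min(1,T^2u^2). \tag{6.1}$$
For $Tu\le1$ this follows from a pointwise bound. For $Tu>1$, the part of $[T,2T]$ where $|\sin(tu/2)|\le\epsilon$ has measure $\lesssim\epsilon T$, and we take $\epsilon$ small.

Second, suppose that $T\ge1$ and
$$T^{2m-1}\min(1,T^2u^2)\lesssim A_n(u)\lesssim T^{2m+1}u^2\qquad\text{on }[0,1]. \tag{6.2}$$
Then (4.1) holds with $\delta=T^{-m-1/2}$ and $\gamma=1/2$, because $T^{2m-1}\ge\delta^{-1/2}$.

### 6.2 Proofs of the corollary and the proposition

**Proof of Corollary 4.2.** (i) The assumptions imply that $|\varphi_Z(t)|\gtrsim t^{-\beta}$ on a fixed proportion of each large dyadic interval. By Lemma 5.4 and (6.1), for large $n$,
$$A_n(u)\asymp\sum_k\min(nk^{-2\beta},k^{2m})\min(k^{-2},u^2).$$
Let $T=n^{1/(2m+2\beta)}$. For $\beta>1/2$ this gives (6.2).

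For $u\le1/T$, the sum is of order $nu^{2\beta+1}$ if $\beta<1/2$, and of order $nu^2\ln\{e/(Tu)\}$ if $\beta=1/2$. Both expressions, divided by $u$, are nondecreasing on this range. They are of order one at the stated rate $\delta$. For $u\ge1/T$ the sum is $\gtrsim T^{2m-1}$, which is a positive power of $n$, while $u/\delta\le n$. Thus (4.1) holds for a small $\gamma$.

(ii) We may assume $\alpha\le1$. The function $q/\pi$ is the density of $Z$ plus an independent Cauchy variable. Splitting the integral defining $J_k$ at $|y|=R\geq1$ and using $|U_k|\lesssim q$, we get
$$J_k\lesssim R^2\|U_k\|_2^2+R^{-\alpha}.$$
Taking $R=\exp(c_1k^\beta)$ with $c_1$ small gives $J_k\lesssim\exp(-c_2k^\beta)$. With $T=(\ln n)^{1/\beta}$, it follows that $G_n(u)\lesssim T^{2m+1}u^2$. Lemma 5.4 (ii), restricted to $[c_3T,2c_3T]$ with $c_3$ small, gives the other half of (6.2).

(iii) Here $q(0)\ge1/2$, so Lemma 5.4 (iii) gives $k^2J_k\lesssim e^{-\sigma^2k^2/5}$ uniformly in $\sigma$. Put $x=n\sigma^{2m}$ and fix a large constant $C_1$.

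Suppose that $x>C_1$, and let $T=\sigma^{-1}\sqrt{\ln x}$. Then
$$n\sum_{k>3T}e^{-\sigma^2k^2/5}\lesssim\sigma^{-2m-1}\le T^{2m+1}.$$
On $[T/4,T/2]$ we have $n|\varphi_Z|^2\ge\sigma^{-2m}x^{3/4}\gtrsim T^{2m}$. Hence (6.2) holds.

Suppose that $x\le C_1$, and let $T=n^{1/(2m)}\le C_1/\sigma$. Use Lemma 5.4 (i), and Lemma 5.4 (ii) on $[T,2C_1/\sigma]$. This gives
$$n\min(u^2/\sigma,\,u,\,1/T)\lesssim A_n(u)\lesssim n\min(u^2/\sigma,\,u).$$
Since $n/T\ge\sqrt n$, condition (4.1) holds with $\gamma=1/2$ and $\delta=\max(1/n,\sqrt{\sigma/n})$.

In both cases, $\delta$ has the order of the sum in the statement.

(iv) Plancherel's identity gives
$$\frac4\pi\int_0^\infty|\varphi_Z(t)|^2\,\frac{\sin^2(tu/2)}{t^2}\,dt=\|1_{[0,u]}*\mu\|_2^2=\mathrm E(u-|Z-Z'|)_+\asymp u^{1+\alpha}. \tag{6.3}$$
The weight $1/q$ is bounded on the support of $1_{[0,u]}*\mu$. Taking $\rho=1$ in (5.3) and $b=0$ in $T_k$, and using Lemma 5.1 (ii), we get $A_n(u)\lesssim nu^{1+\alpha}$. So both $M_n$ and $\eta$ are $\gtrsim\delta=n^{-1/(1+\alpha)}$.

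Equation (6.3) with $u=1/T$ gives $\int_0^T|\varphi_Z|^2\lesssim T^{1-\alpha}$. For $N\ge9$, Lemma 5.4 (ii) restricted to $t\ge\sqrt N$ then yields
$$A_N(u)\ge Nu^{1+\alpha}\{c-C(u\sqrt N)^{1-\alpha}\}.$$
If $C_2$ is large, it follows that $A_N(u)>K$ at $N=C_2u^{-1-\alpha}$ for all sufficiently small $u$. By (6.3), $\varphi_Z$ has unbounded support. Hence (5.5) and monotonicity in $N$ extend this conclusion to all $u\in(0,1]$, after $C_2$ is increased.

Therefore $\eta\lesssim\delta$, and Proposition 5.1 applies with $n/N_j\asymp j^{1+\alpha}$ for all $j$ beyond a constant. Integrating the tail bound gives $M_n\lesssim\delta$.

(v) On $[2,\infty)$ we have $\varphi_Z(t)=(c/2)\sum_j2^{-j\beta}(1-|t-2^j|)_+^2$. Let $T=n^{1/(2m+2\beta)}$. Lemma 5.4 gives
$$\sum_{8\le2^j\le T}4^{j(m-1)}\{\sin^2(2^{j-1}u)+u^2\}\lesssim A_n(u)\lesssim T^{2m}u^2 .$$
For $u\le1/T$ the two sides have the same order. For $u\ge1/T$, the last term of the sum is $\gtrsim u^2T^{2m-2}$. If also $u\le1/16$, the term with $2^ju\in(1/2,1]$ is $\gtrsim u^{2-2m}$. As $m>1$, one of these bounds always exceeds a fixed positive power of $T$. So (4.1) holds with $\delta=T^{-m}$. $\square$

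**Proof of Proposition 4.1.** Let $T=n^{1/4}$ and $\epsilon^2=c_1T\ln n/n$. Take a real, even Schwartz function $h$ such that $\varphi_h$ equals one on $1\le|t|\le2$ and is supported on $1/2\le|t|\le3$. We have $f_*(z)=2(1-\sin z/z)/(\pi z^2)\asymp w(z)$ and $\epsilon T\to0$. Hence
$$f_Z(z)=f_*(z)+\epsilon Th(Tz)$$
is a density for large $n$, and $q(0)\gtrsim1$.

Lemma 5.4 (ii) on $[T,2T]$ gives $A_N(u)\gtrsim c_1(N/n)\ln n$ for $u\ge1/T$ and $N\le n$. Thus $\Delta_{Cn/\ln n}(K)\le1/T$ if $C$ is large in terms of $K$ and $c_1$.

On the other hand, Lemma 5.4 (iii) gives $\sum_kJ_k\lesssim\epsilon^2/T$. Apply Proposition 5.2 with $\rho=1$ and $b_k=0$. For each $u\in(0,1]$ it gives $f_u\in\mathcal F(L_0)$ with jump at $u$ and
$$n\,\mathrm{KL}(f_u*\mu,f_0*\mu)\lesssim c_1\ln n.$$
By Fano's inequality, if $J$ laws lie within divergence $x$ of a common law, every rule for choosing among them has maximal error probability at least $1-(x+\ln2)/\ln J$. Take $J=\lfloor n^{1/8}\rfloor$ and $u=1/J,2/J,\dots,1$. For small $c_1$ the error probability exceeds $1/2$, so $M_n\gtrsim n^{-1/8}$. $\square$

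### 6.3 Proofs of Theorems 4.3 and 4.4

**Proof of Theorem 4.3.** Let $Q_k=\|U_k\|_2^2$ and $R=N^{\epsilon/4}$. Lemma 5.1 (iii) and the moment condition give $|U_k(y)|\lesssim k^{-1}(1+|y|)^{-l}$ for every $l$. Hence, for large $N$ and all $k$,
$$\int(1+y^2)|U_k|^2\le2R^2Q_k+N^{-3}k^{-2}.$$
By Lemma 5.4 (iii), again for large $N$,
$$NQ_k\le NJ_k\le N^{1+\epsilon}Q_k+N^{-1}k^{-2}.$$
Heisenberg's inequality gives
$$V_k\ge\|(D-t_k)U_k\|_2^2\ge Q_k^2\Big/\Big(4\int y^2|U_k|^2\Big).$$
Considering whether $Q_k$ exceeds $N^{-3}k^{-2}$, we obtain $NV_k\ge N^{1-\epsilon}Q_k-N^{-2}k^{-2}$.

By Lemma 5.1 (iii), $\sin^2(t_ku/2)+u^2\asymp\sin^2(ku/2)+u^2$. The latter expression changes by a bounded factor when $k$ changes by one. Writing $P_k=\int_k^{k+1}|\varphi_Z|^2$, we also have
$$k^2Q_k\lesssim P_{k-1}+P_k,\qquad P_k\lesssim k^2(Q_k+Q_{k+1})\qquad(k\ge3).$$
The terms of $\bar A_N$ with $k\le2$ are $\lesssim u^2$. Combining these bounds with $V_k\lesssim J_k$ and $|a_k|\lesssim1$ gives
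$$c'\bar A_{N^{1-\epsilon}}-C'/N\le A_N\le C'\bar A_{N^{1+\epsilon}}+C'/N,$$
where $c'$ and $C'$ depend only on $m$. Corollary 4.1 completes the proof; for the upper bound we use $\epsilon/2$ in place of $\epsilon$. $\square$

**Proof of Theorem 4.4.** We add to the distribution $\mu_0$ of $\varphi_0$ many narrow, widely separated peaks. Their contributions nearly cancel in $\varphi_Z$, but not in $J_k$.

Let $\xi$ have density proportional to $\{\sin(x/4)/x\}^4$. It has finite variance, and $\varphi_\xi$ is real and supported on $[-1,1]$. Choose $c_1>0$ with $\varphi_\xi\ge1/2$ on $[-c_1,c_1]$. Let $p_j=\epsilon'/j^2$ for $j\geq1$, where $\epsilon'>0$ is small.

For $j=1,2,\dots$ we choose an integer $n_j\ge\max(2n_{j-1},C/p_j)$, with $C$ large and $n_0=1$. We also choose a set $E_j$ of $n_j$ points in $[n_j^4,2n_j^4]$ such that:

(a) distinct points of $E_j$ are at least $n_j$ apart;

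(b) $(w*\mu_0)(z)\le n_j^{-2}$ for all $z\in E_j$;

(c) $|n_j^{-1}\sum_{z\in E_j}e^{itz}|\le|\varphi_0(t)|$ for $1\le|t|\le2^j$.

Independent uniform points have these properties with probability tending to one as $n_j\to\infty$. Indeed, (a) and (b) fail with probability $O(1/n_j)$, by a union bound and Markov's inequality. The average in (c) has expectation at most $2n_j^{-4}$ in modulus and Lipschitz constant $2n_j^4$. Hoeffding's inequality on a grid of mesh $n_j^{-8}$ shows that it tends to zero in probability, uniformly on $1\le|t|\le2^j$. On that set $|\varphi_0|$ has a positive minimum.

Let $\mu_j$ be the law of $2^{-j}\xi$ plus an independent uniform point of $E_j$. Put
$$\mu=\Big(1-\sum_jp_j\Big)\mu_0+\sum_jp_j\mu_j .$$
By (c) and the support of $\varphi_\xi$, the characteristic function of $\mu_j$ is bounded in modulus by $|\varphi_0(t)|$ for $|t|\ge1$. Since $|\varphi_0|$ has a positive minimum on $[-1,1]$, a small $\epsilon'$ gives $|\varphi_Z-\varphi_0|\le\epsilon|\varphi_0|$ everywhere.

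Fix $k\ge3$, and let $j$ be the least index with $c_12^j\ge k+1$. Let $z\in E_j$ and $|y-z|\le1$. Every other peak is centred at distance at least $n_j$ from $z$. Together with (b), this shows that all the mass outside the peak at $z$ contributes $\lesssim n_j^{-2}$ to $q(y)$, and $\lesssim n_j^{-2}/k$ to $|U_k(y)|$.

The peak at $z$ contributes at most $p_j/n_j$ to $q(y)$. Its contribution to $U_k(y)$ has modulus
$$\frac{p_j}{2\pi n_j}\Big|\int e^{-i(t-k)(y-z)}\chi_k(t)\frac{\varphi_\xi(2^{-j}t)}t\,dt\Big|\gtrsim\frac{p_j}{n_jk},$$
because the exponential has real part at least $\cos1$. As $n_j\ge C/p_j$, we conclude that $|U_k(y)|^2/q(y)\gtrsim p_j/(n_jk^2)$. Integrating over $y$ and summing over $z\in E_j$ gives
$$J_k\gtrsim p_j/k^2\gtrsim(k\ln k)^{-2}.$$

For small $u$ and $1/u\le k\le2/u$ we have $t_ku\in[1/2,3]$. Therefore
$$A_N(u)\gtrsim\min\{Nu/\ln^2(1/u),\ 1/u\}.$$
For suitable constants $C'$ and $u_0$, this exceeds $K$ whenever $C'(\ln N)^2/N\le u\le u_0$. For $u\ge u_0$ and large $N$, (5.5) gives $A_N(u)>K$. Hence $\Delta_N(K)\lesssim(\ln N)^2/N$, and Corollary 4.1 gives $M_n\lesssim(\ln n)^3/n$. $\square$
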